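\documentclass[fleqn,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,times,natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\St}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][]{\addvspace{.2cm}\noindent{\bf Proof #1}}{\hfill$\Box$\par\vspace{.3cm}}

\title{Adaptive Gibbs sampling under cumulative shrinkage\\ counts well-separated factors in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of factors reported by an over-complete Bayesian factor model comes from a Markov chain, whereas consistency theory concerns the exact posterior. We analyse the Gibbs sampler for the cumulative shrinkage process, and its version with adaptive truncation. The data are any $n\times p$ matrix, with $p$ large and $p/n$ bounded, whose sample covariance has a sufficiently wide gap after its $r$th eigenvalue. The slab scale $b_\theta$ lies in this gap, and the spike variance $\theta_\infty$ makes $\kappa=2b_\theta/\{\theta_\infty\min(n,p)\}$ of order one. Suppose that $1+\log\kappa>\kappa(1-n/p)_+$ with a fixed margin. We prove that the adaptive sampler, with a slow enough schedule, reports exactly $r$ factors in all but a vanishing fraction of polynomially many iterations. This holds from every starting point of polynomial size, provided $r+2$ and the initial truncation are at most $p^{1/8}$. At fixed truncation the inequality is sharp. When it is reversed, redundant factors can remain active for $\exp(cp^{1/10})$ iterations, and for $p>n$ this can happen while the posterior is concentrated on $r$.\\

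\noindent\textit{Some key words:} Adaptive Gibbs sampler; Factor analysis; Local stationarity; Metastability; Spike and slab
\end{abstract}

\section{Introduction}
\label{sec_intro}

A common way to choose the dimension of a factor model is to include too many factors and let a shrinkage prior switch off the surplus. \citet{bhattacharya2011} combined this idea with a Gibbs sampler that adds and removes columns of the loadings matrix while it runs. The cumulative shrinkage process of \citet{legramanti2020} gives each column a variance that either equals a spike value $\theta_\infty$ or comes from an inverse gamma slab, so that every iteration returns a count $H^*$ of active factors. In their simulations this count matched the true dimension almost exactly. The construction has since been extended \citep{kowal2023,fruhwirth2023}, although its output can be sensitive to $\theta_\infty$ \citep{schiavon2020}.

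Available theory does not say when this procedure works. Consistency for the number of factors is known under other priors, for sparse loadings and equal noise variances \citep{gao2015,ohn2022,ohn2024}, but it concerns the exact posterior. \citet{grushanina2026} finds the boundary at which a given column is declared active under a related prior, which leaves open on which side of the boundary the chain puts its columns. \citet{mauri2026} obtain rank adaptation by replacing the chain with a spectral method. On the computational side, \citet{moitra2020} treat Langevin dynamics for factorizations of known rank, started near a solution. Adaptive truncation is usually justified by appeal to \citet{roberts2007}. Their theorem requires one invariant law common to all kernels, which is lacking when the truncation changes, and it gives no running time. We know of no guarantee that a sampler of this type finds the number of factors.

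We give such a guarantee for the updates of \citet{legramanti2020}, with unknown and unequal noise variances. No sampling model is needed. The data enter only through Definition~\ref{def_gap}, where $b_\theta$ and $b_\sigma$ are the scales of the inverse gamma priors for the slab and for the noise variances.

\begin{definition}\label{def_gap}
Let $Y$ be an $n\times p$ matrix, let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $Y^\T Y/n$, and let $d$ be its largest diagonal entry. We say that $Y$ has $r\ge1$ factors with separation $A$ if
\begin{equation}\label{eq_gap}
A\,r\,(\ell_{r+1}+d+b_\sigma/n)\le b_\theta\le \frac{\ell_r}{A(1+nd/b_\sigma)} .
\end{equation}
\end{definition}

For a large constant $A$, the behaviour of the chain is decided by the sign of
\begin{equation}\label{eq_psi}
\Psi=1+\log\kappa-\kappa(1-n/p)_+,\qquad \kappa=\frac{2b_\theta}{\theta_\infty\min(n,p)} .
\end{equation}
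Let $p$ be large, $p/n$ bounded, $\kappa$ of order one, and all truncations at most $p^{1/8}$. If $\Psi$ is positive and bounded away from zero, then both the over-complete sampler and its slowly adapting version spend nearly all of a polynomially long run at $H^*=r$, from every start of polynomial size (Theorems~\ref{thm_fixed} and~\ref{thm_adapt}). If $\Psi$ is negative and bounded away from zero, the sampler with fixed truncation can be trapped at a wrong value. The posterior itself needs only $\kappa>1/e$, again with a margin (Theorem~\ref{thm_sharp}). For $p>n$, therefore, a correct posterior does not imply a correct output. The choice $\theta_\infty=2b_\theta/\min(n,p)$ always gives $\Psi=\min(1,n/p)>0$.

The proofs do not bound a mixing time. We use the observation of \citet{bala2022} and \citet{liu2024} that entropy dissipation makes a chain locally stationary at most times. Our contribution is to show that local stationarity determines the number of active columns. The main tools are the rescalings, rotations and shears of the factors that leave the likelihood unchanged.

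\section{Model formulation and posterior computation}
\label{sec_model}

At truncation $H$, the model is $Y=\eta\Lambda^\T+U$. The $n\times H$ matrix $\eta$ has independent standard normal entries, and the rows of $U$ are independent $N_p(0,\Sigma)$, with $\Sigma=\mbox{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. We write $\lambda_h,\eta_h$ for the columns of $\Lambda,\eta$ and $\lambda_{j\cdot},\eta_{i\cdot}$ for their rows; $y_{\cdot j}$ and $y_{i\cdot}$ are the columns and rows of $Y$. The prior is
\begin{align*}
&\sigma_j^2\sim\mbox{InvGa}(a_\sigma,b_\sigma),\qquad (\lambda_h\mid\theta_h)\sim N_p(0,\theta_hI_p),\qquad \pr(z_h=l\mid v)=v_l\prod\nolimits_{m<l}(1-v_m),\\
&(\theta_h\mid z_h>h)\sim\mbox{InvGa}(a_\theta,b_\theta),\qquad \theta_h=\theta_\infty\ \mbox{ if } z_h\le h,
\end{align*}
with $v_1,\ldots,v_{H-1}$ independent $\mbox{Beta}(1,\alpha)$ and $v_H=1$. Column $h$ is active if $z_h>h$, and $H^*$ counts the active columns. The last column is always inactive. Let $\pi_h=\pr(z_h\le h\mid v)$, and let $\Pi$ be the joint posterior.

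One cycle of the Gibbs sampler draws five blocks from their full conditionals, in the order
\[
\mbox{1. }\Lambda;\qquad \mbox{2. }\Sigma;\qquad \mbox{3. }\eta;\qquad \mbox{4. }(z,\theta);\qquad \mbox{5. }v.
\]
This is Algorithm~1 of \citet{legramanti2020}, because the updates of $v$ and $\theta$ given $z$ commute. The adaptive sampler, their Algorithm~2, changes the truncation after cycle $t$ with probability $\varpi_t$, independently of everything else. If $H^*<H-1$ it deletes all inactive columns, and otherwise it keeps them. It then appends a column with variance $\theta_\infty$ and standard normal factors. The new truncation is $H^*+1$ in the first case and $H+1$ in the second. How the stick-breaking weights are reset plays no role below.

A state has size at most $R$, where $R\ge n$, if $\|\eta\|_F\le R$ and all $\sigma_j^2/b_\theta$ and $\theta_h/b_\theta$ lie in $[1/R,R]$. Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will be the Euclidean or operator norm.

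Fix $\Gamma\ge1$ and $\alpha,a_\theta,a_\sigma>0$. The letters $C$ and $c$ denote positive constants that depend only on these four numbers and may change from line to line. The constant $A$ is taken sufficiently large in terms of the same numbers. All results assume \eqref{eq_gap} and
\begin{equation}\label{eq_regime}
A\le p\le\Gamma n,\qquad 1/\Gamma\le\kappa\le\Gamma,\qquad H\le p^{1/8}.
\end{equation}
Some statements at fixed truncation also use
\begin{equation}\label{eq_extra}
(H-r)_+^2\,b_\theta\le4\ell_r/A,
\end{equation}
which follows from \eqref{eq_gap} when $H\le r+2$. We write $\varrho=\exp(-cp^{1/10})$.

\section{General properties of the Gibbs iterates}
\label{sec_general}

Multiplying $Y$ by a constant, and $b_\theta,b_\sigma,\theta_\infty$ by its square, only rescales the chain. In this section and in the proofs of the lemmas, proposition and theorems we therefore take $2b_\theta=1$. Put
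\[
G=\Lambda^\T\Lambda,\qquad s_h=\|\lambda_h\|^2,\qquad \beta=1/(p\theta_\infty)\in[\Gamma^{-2},\Gamma],\qquad s_*=(p/n-1)_+ .
\]

Run the sampler at fixed truncation from a state of size at most $R$. Let $K_t$ be the Kullback--Leibler divergence from $\Pi$ of the law after cycle $t$, and let $\Delta_t=K_{t-1}-K_t$. We study three kinds of law at once. Throughout, $(\nu,\Delta)$ denotes one of the following:
\begin{itemize}
\item the law after step 3 of a cycle $t\ge C\log R$, with $\Delta=\Delta_t$;
\item the posterior $\Pi$, with $\Delta=0$;
\item the restricted posterior $\Pi^+=\Pi(\,\cdot\mid H^*=H-1)$, with $\Delta=0$.
\end{itemize}
In the first case $\nu^\Lambda$ is the law after step 1 of the same cycle, and $\nu^\theta$ is obtained from $\nu$ by redrawing $\theta$ given $(\Lambda,z)$. In the other cases $\nu^\Lambda=\nu^\theta=\nu$. Expectations are under $\nu$ unless stated otherwise.

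An event is \emph{typical} if its complement has $\nu$-probability at most $\varrho+n^C\Delta^{1/2}$. An intersection of $CH^2$ typical events is typical. By Lemma~\ref{lem_entropy}, typical events have high probability at most iterations.

\begin{lemma}\label{lem_entropy}
We have $\Delta_t\ge0$ for $t\ge2$, and $\sum_{t\ge2}\Delta_t\le R^C$. In the first case above, $\nu^\theta$ and the laws after each step of cycle $t$ are within Hellinger and total variation distance $2\Delta^{1/2}$ of $\nu$.
\end{lemma}

Given $(\Sigma,z)$, and with $\theta$ integrated out, the log posterior density of $(\Lambda,\eta)$ is, up to a constant,
\[
L=-\tfrac12\|(Y-\eta\Lambda^\T)\Sigma^{-1/2}\|_F^2-\tfrac12\|\eta\|_F^2-(p/2+a_\theta)\sum_{h\ \mathrm{active}}\log(1+s_h)-\frac{\beta p}{2}\sum_{h\ \mathrm{inactive}}s_h .
\]
For a vector field $V=(V_\Lambda,V_\eta)$ depending measurably on $(\Lambda,\eta,\Sigma,z)$, define $\St V=\dv V+\langle V,\nabla L\rangle$. Call $V$ regular if it is locally Lipschitz in the columns that it moves, and if $V$ and its derivatives in those columns are bounded by $(n+\|\Lambda\|+\|\eta\|+\|\Sigma\|+\|\Sigma^{-1}\|)^C$. Integration by parts then holds approximately under $\nu$, even when $\nu$ is far from $\Pi$.

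\begin{lemma}\label{lem_stein}
There is $B\le n^C$ such that, for every regular $V$,
\[
\nu(\tr G\ge B)+|E(\St V;\ \tr G<B)|\le e^{-cn}+n^C\Delta^{1/2}.
\]
\end{lemma}

Lemma~\ref{lem_test} deduces that $\nu$ avoids regions where the posterior has a steep slope or strong positive curvature along some flow. The curvature term is what removes saddle points. The exponential weight in its proof is the device of \citet{agmon1982}.

\begin{lemma}\label{lem_test}
Let $X$ be a vector field, write $f'=\langle X,\nabla f\rangle$, and put $\rho=\St X$ and $Q=\rho'+\rho^2/2$. Let $u$ and $q>0$ be functions such that $u$ is locally Lipschitz in the columns moved by $X$, and $X,\rho,q,u$ satisfy the regularity bounds on $\{u>0\}$. Suppose that
\[
|q'|\le1\ \mbox{ and }\ q^2Q\ge cp^{1/5}\quad\mbox{on }\{u>0\},\qquad\quad q|u'|\le C\quad\mbox{on }\{0<u<1\}.
\]
Then the event $\{u<1\}$ is typical.
\end{lemma}

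To leading order, the log odds with which step 4 makes a column $h<H$ inactive are $p\psi(s_h)/2$, where
\[
\psi(s)=1+\log\beta+\log(1+s)-\beta s,\qquad\mbox{so that }\ \psi(s_*)=\Psi .
\]
Choose a constant $\bar s\ge\max(1/\beta,s_*+1)$, depending only on $\Gamma$, such that $\psi(s)+\log(1+s)\le-1$ for $s\ge\bar s$. Let $\varepsilon\in(0,1)$ be a small constant, depending only on $\Gamma$, such that $|\psi(s)-\Psi|\le1/(2\Gamma)$ whenever $s\ge0$ and $|s-s_*|\le\varepsilon$. Call a column \emph{heavy} if it is active with $s_h\ge s_*+\varepsilon$, or inactive with $s_h>4\bar s$. Proposition~\ref{prop_geometry} describes the loadings whatever the sign of $\Psi$.

\begin{proposition}\label{prop_geometry}
The following events are typical.
\begin{itemize}
\item[(i)] If some column $h<H$ is inactive, then every inactive column $k$ has $s_k\le4\bar s$.
\item[(ii)] Every active column that is not heavy has $|s_h-s_*|<\varepsilon$ and, if $p>n$, also $\|\eta_h\|^2\le2\varepsilon n$.
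\item[(iii)] At most $r$ columns are heavy, and any two of them satisfy $|G_{hk}|\le Cp^{-1/5}(s_hs_k)^{1/2}$.
\item[(iv)] If some column has $s_h\le4\bar s$, then $\|Y-\eta\Lambda^\T\|^2\le Cn(1+nd/b_\sigma)$.
\item[(v)] If \eqref{eq_extra} holds, at least $\min(r,H)$ columns have $s_h>4\bar s$.
\end{itemize}
\end{proposition}

Part (iii) is the main step. The likelihood allows one factor to be shared among many large columns, and an equal split is a critical point along rotations. It is unstable because the log density of the slab is convex in $s_h$. A preference of column-wise priors for principal axes is known for variational approximations \citep{nakajima2013}; here it is shown for the Gibbs iterates. Part (ii) explains \eqref{eq_psi}. A redundant active column settles at squared length $s_*$, where the entropy of its $p$ loadings balances that of its $n$ factors, and step 4 switches it off when $\psi(s_*)>0$.

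\section{Learning the number of factors}
\label{sec_main}

\subsection{Gibbs sampling at fixed truncation}

Theorem~\ref{thm_fixed} shows that the sampler activates $r$ columns when it has room for them, and all the columns it can otherwise. We return to the original units.

\begin{theorem}\label{thm_fixed}
Assume \eqref{eq_gap}, \eqref{eq_regime} and $\Psi\ge1/\Gamma$, and start the Gibbs sampler at any state of size at most $R$. There are numbers $e_t\ge0$ with $\sum_{t\ge1}e_t^2\le R^C$ such that, for each $t$, with probability at least $1-\varrho-e_t$ the state after cycle $t$ has the following properties:
\begin{itemize}
\item[(a)] its size is at most $n^C$, and $H^*\le r$;
\item[(b)] $H^*=\min(r,H-1)$, if \eqref{eq_extra} holds;
\item[(c)] $|\lambda_h^\T\lambda_k|\le Cp^{-1/5}\|\lambda_h\|\|\lambda_k\|$ for distinct active columns;
\item[(d)] $\|Y-\eta\Lambda^\T\|^2\le Cnb_\theta(1+nd/b_\sigma)$, if $H>r$.
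\end{itemize}
In particular, the expected fraction of the first $T$ cycles at which one of these fails is at most $\varrho+R^CT^{-1/2}$.
\end{theorem}

The bound concerns the fraction of iterations, which is how $H^*$ is summarized in practice. The starting point may be chosen adversarially after seeing the data.

\subsection{Gibbs sampling with adaptive truncation}

The size bound in (a) does not depend on $R$, so Theorem~\ref{thm_fixed} can be restarted after each adaptation. This gives our main result.

\begin{theorem}\label{thm_adapt}
Assume \eqref{eq_gap}, $\Psi\ge1/\Gamma$, $r+2\le p^{1/8}$, and \eqref{eq_regime} for the initial truncation. Start the adaptive sampler at any state of size at most $R$. If $\varpi_t\le1/T_0$ for all $t$ and $T\ge T_0$, then the expected number of cycles $t\le T$ that follow the $(r+1)$th adaptation and have $H^*\ne r$ is at most
\begin{equation}\label{eq_adapt}
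T\Big(1+\sum\nolimits_{t\le T}\varpi_t\Big)\big(\varrho+R^CT_0^{-1/2}\big).
\end{equation}
In particular, if $T\ge R^C$ and $\varpi_t=\exp(\alpha_0+\alpha_1t)$ with $\alpha_0=\log(p/T)$ and $\alpha_1=-1/T$, then
\begin{equation}\label{eq_final}
\frac1T\sum_{t=1}^T\pr(H^*\ne r\mbox{ at cycle }t)\le\frac{Cr}{p}.
\end{equation}
\end{theorem}

The schedule has the exponential form of \citet{bhattacharya2011}, with constants tied to the length of the run. The initial truncation may lie above or below $r$. The proof shows that after at most $r+1$ adaptations the truncation alternates between $r+1$ and $r+2$, with high probability, while the reported count stays at $r$.

\subsection{Sharpness of the condition on the spike}

Theorem~\ref{thm_sharp} shows that the sign condition in Theorem~\ref{thm_fixed} is necessary, and that for $p>n$ it is more than the posterior needs.

\begin{theorem}\label{thm_sharp}
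Assume \eqref{eq_gap}, \eqref{eq_regime}, \eqref{eq_extra} and $H\ge r+2$.
\begin{itemize}
\item[(a)] If $\Psi\le-1/\Gamma$, there is a state of size at most $n^C$ from which, with probability at least $1-\varrho$, the Gibbs sampler at truncation $H$ has $H^*=H-1>r$ in each of its first $\exp(cp^{1/10})$ cycles.
\item[(b)] If $1+\log\kappa\ge1/\Gamma$, then $\Pi(H^*=r)\ge1-\varrho$.
\end{itemize}
\end{theorem}

The trap in (a) lasts longer than any power of $n$ whenever $n$ is polynomial in $p$. For $p\le n$, both thresholds are $\kappa=1/e$. For $p>n$ the sampler can fail on either side of a bounded interval while the posterior is correct. That interval is approximately $(0.46,5.36)$ when $p=2n$ and $(0.68,1.70)$ when $p=10n$, and it shrinks to $\kappa=1$ as $p/n$ grows. Lowering the spike can thus prevent the deletion of redundant factors.

\section{Application to approximate factor models}
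\label{sec_app}

Since the theorems hold for a fixed data matrix, the Gaussian model may be misspecified. Corollary~\ref{cor_approx} concerns pervasive factors, as in \citet{bai2002}, and permits errors that are non-Gaussian and dependent across both units and variables.

\begin{corollary}\label{cor_approx}
Fix $r$, let $n\to\infty$ with $n/\Gamma\le p\le\Gamma n$, and let $Y=F\Lambda_0^\T+U_0$, where $\Lambda_0$ has $r$ columns. Suppose that, with probability tending to one, $d\le\Gamma$, $\|U_0\|^2\le\Gamma n$, and the $r$th singular value of $F\Lambda_0^\T$ is at least $(np/\Gamma)^{1/2}$. There are constants $b_\theta$ and $b_\sigma$, not depending on $n$, with the following property. If $\theta_\infty=2b_\theta/\min(n,p)$ and the adaptive sampler is started and run as for \eqref{eq_final}, the fraction of cycles with $H^*=r$ tends to one in probability.
\end{corollary}

Much weaker factors are covered by a larger $b_\sigma$, at the price of inflating the noise variances. With $b_\sigma=nd$, a value of $b_\theta$ satisfying \eqref{eq_gap} exists once $\ell_r\ge2A^2r(\ell_{r+1}+2d)$. For fixed $r$ and $p$ proportional to $n$, this is within a constant factor of the level at which sample eigenvalues separate from the noise \citep{baik2005}.

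The results have limits. We have not evaluated $A$ or the exponent in the running time, and $b_\theta$ must be placed inside the gap. We do not cover unbounded $p/n$ or the initial truncation $p+1$ used by \citet{legramanti2020}, and Theorem~\ref{thm_sharp} is proved only at fixed truncation. A comparison with their experiments is therefore only indicative. Their values $b_\theta=2$ and $\theta_\infty=0.05$ give $\kappa=4$, $1.6$ and $0.8$ in the three simulation designs and $\kappa=3.2$ for the personality data, all with $\Psi>0$. The same values give $\Psi<0$ as soon as $\min(n,p)>80e\approx217$.

\appendix
\section*{Appendix}

Write $U=Y-\eta\Lambda^\T$, $\Theta=\mbox{diag}(\theta_h)$, and
\[
\varsigma=b_\sigma/n,\qquad \bar\sigma^2=20(d+\varsigma),\qquad \tau=\ell_{r+1}+d+\varsigma,\qquad \delta=p^{-1/5}.
\]
With $2b_\theta=1$, condition \eqref{eq_gap} gives $r\tau\le1/A$ and $\bar\sigma^2\le20\tau\le1$. Since $\ell_r\le pd$, it also gives $\varsigma\ge1/p$. Given $(\Lambda,z)$, an active column has $(1+s_h)/\theta_h\sim\chi^2_{p+2a_\theta}$ under $\Pi$. The conditional mean of $1/\theta_h$ is therefore
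\[
w_h=(p+2a_\theta)/(1+s_h)\quad\mbox{(active)},\qquad\qquad w_h=\beta p\quad\mbox{(inactive)}.
\]
In both cases $w_h\le Cn$. Put $W=\mbox{diag}(w_h)$ and $m_h=n+w_hs_h$.

In step 1, $\lambda_{j\cdot}$ is Gaussian, and its mean minimizes $\|y_{\cdot j}-\eta\lambda\|^2/\sigma_j^2+\lambda^\T\Theta^{-1}\lambda$. Comparing the minimum with the value at $\lambda=0$, and using the triangle inequality, gives the first of the following bounds. The second follows in the same way from step 3:
\begin{align}
\big\{\|y_{\cdot j}-\eta\lambda_{j\cdot}\|^2/\sigma_j^2+\lambda_{j\cdot}^\T\Theta^{-1}\lambda_{j\cdot}\big\}^{1/2}&\le\|y_{\cdot j}\|/\sigma_j+\|\xi_j\|,\label{eq_ridge1}\\
\big\{\|\Sigma^{-1/2}(y_{i\cdot}-\Lambda\eta_{i\cdot})\|^2+\|\eta_{i\cdot}\|^2\big\}^{1/2}&\le\|\Sigma^{-1/2}y_{i\cdot}\|+\|\tilde\xi_i\|.\label{eq_ridge2}
\end{align}
Here $\xi_j$ and $\tilde\xi_i$ are the fresh $N_H(0,I_H)$ vectors used in those steps.

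\begin{proof}[of Lemma~\ref{lem_entropy}.]
If $\mu^*$ is obtained from $\mu$ by redrawing a block from its full conditional, the chain rule gives $\KL(\mu\|\Pi)=\KL(\mu\|\mu^*)+\KL(\mu^*\|\Pi)$. Hence the five divergences between consecutive laws in cycle $t$ add up to $\Delta_t$. Redrawing $\theta$ and then $(z,\theta)$ is the same as redrawing $(z,\theta)$, so $\KL(\nu\|\nu^\theta)\le\Delta_t$ as well. The Hellinger distance $\{\int(f^{1/2}-g^{1/2})^2\}^{1/2}$ bounds total variation, and its square is at most the divergence. This proves the claim on distances.

It remains to show that $K_1\le R^C$. After one cycle, $(\eta,\theta,v)$ has its posterior conditional law given $(\Lambda,\Sigma,z)$. Thus $K_1$ is the divergence of the marginal law of $(\Lambda,\Sigma,z)$, and we bound its three terms.

First, $\Lambda$ is Gaussian with precision at most $R^C$. Given $\Lambda$, each $\sigma_j^2$ is inverse gamma with shape $a_\sigma+n/2$ and scale at least $b_\sigma\ge1/\Gamma$, so its density is at most $n^C$. As $z$ is discrete, the log density of the marginal law is at most $R^C$.

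Second, the prior probability of each $z$ is a product of $H-1$ beta integrals, each at least $e^{-CH}$. Hence the negative logarithm of the prior times the likelihood $\prod_iN_p(y_{i\cdot};0,\Lambda\Lambda^\T+\Sigma)$ is at most $n^C(1+\tr G+\tr\Sigma+\tr\Sigma^{-1})$. By \eqref{eq_ridge1} and the form of step 2, this has mean at most $R^C$.

Third, the likelihood is at most $\prod_j\sigma_j^{-n}$, whose prior mean is at most $\exp(n^C)$. This bounds the normalizing constant of $\Pi$.
\end{proof}

The remaining proofs use bounds on the moments of
\[
Z=n+\|\eta\|_F^2+\|\eta\Lambda^\T\|_F^2+\sum\nolimits_h(1+s_h)/\theta_h+\tr\Sigma+\tr\Sigma^{-1}.
\]

\begin{lemma}\label{lem_moment}
Under each of $\nu^\Lambda$, $\nu$ and $\nu^\theta$, the $L^{cn}$ norm of $Z$ is at most $n^C$. With probability at least $1-e^{-cn}$, we have $Z\le n^C$ and $\varsigma\le\sigma_j^2\le\bar\sigma^2$ for all $j$.
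\end{lemma}

\begin{proof}[of Lemma~\ref{lem_moment}.]
Step 2 sets $\sigma_j^2=(2b_\sigma+\|y_{\cdot j}-\eta\lambda_{j\cdot}\|^2)/\chi$ for a fresh $\chi\sim\chi^2_{n+2a_\sigma}$. By \eqref{eq_ridge1},
\[
2n\varsigma/\chi\le\sigma^2_{j,\mathrm{new}}\le(2n\varsigma+2nd+2\sigma^2_{j,\mathrm{old}}\|\xi_j\|^2)/\chi .
\]
Let $m=\lfloor n/20\rfloor$. The $L^m$ norms of $\|\xi_j\|^2$ and $1/\chi$ are at most $H+2m\le n/5$ and $1/(0.9n)$. By independence, the $L^m$ norm $x_t$ of $\sigma_j^2$ after cycle $t$ satisfies $x_t\le2.5(d+\varsigma)+x_{t-1}/2$. Hence $x_t\le6(d+\varsigma)$ for $t\ge C\log R$. Markov's inequality and the bound $\pr(\chi>2n)\le e^{-cn}$ give the claim on $\sigma_j^2$.

After the first cycle, $1/\theta_h$ equals $\beta p$ or is bounded by a $\chi^2_{p+2a_\theta}$ variable. With \eqref{eq_ridge1} and \eqref{eq_ridge2}, this bounds each term of $Z$, under $\nu^\Lambda$ and $\nu$, by a product of two variables with $L^m$ norms at most $n^C$. Passing to $\nu^\theta$ only replaces $(1+s_h)/\theta_h$ by a $\chi^2_{p+2a_\theta}$ variable for the active columns. The inequalities of H\"older and Markov give the claims on $Z$.

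The argument does not use the rule for updating $z$. For $\Pi$ and $\Pi^+$, apply it to the stationary chain in which $z$ is held fixed, conditionally on the initial state, and let $t\to\infty$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem_stein}.]
We have $\St V=g_1+g_2+g_3$, where
\begin{align*}
g_1&=\dv_\Lambda V_\Lambda+\langle V_\Lambda,\Sigma^{-1}U^\T\eta-\Lambda\Theta^{-1}\rangle,\qquad
g_2=\dv_\eta V_\eta+\langle V_\eta,U\Sigma^{-1}\Lambda-\eta\rangle,\\
g_3&=\langle V_\Lambda,\Lambda(\Theta^{-1}-W)\rangle .
\end{align*}
Suppose that $V$ is regular and $|g_i|\le Z^C$ for $i=1,2,3$. By Gaussian integration by parts, $g_1$ has mean zero under $\nu^\Lambda$ and $g_2$ has mean zero under $\nu$. By the definition of $W$, $g_3$ has mean zero under $\nu^\theta$. Under two laws at Hellinger distance $x$, the means of $g$ differ by at most $x(2E_1g^2+2E_2g^2)^{1/2}$. Lemmas~\ref{lem_entropy} and~\ref{lem_moment} thus give
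\begin{equation}\label{eq_stein}
|E(\St V)|\le n^C\Delta^{1/2}.
\end{equation}
Moreover, the event on which the bound $Z\le n^C$ of Lemma~\ref{lem_moment} fails contributes at most $e^{-cn}$ to $E|\St V|$.

The variable $Z$ does not control $\tr G$, so we bound $\tr G$ with the field $X=(\Lambda G,-\eta G)/\tr G$. This field leaves $\eta\Lambda^\T$ fixed, and $\dv_\Lambda(\Lambda G)=(p+H+1)\tr G$. Therefore
\[
\St X\le p+H+1-n+\{\|\eta\Lambda^\T\|_F^2-\tr(WG^2)\}/\tr G .
\]
Both kinds of column satisfy $w_hs_h^2\ge p(s_h-C)$, so $\tr(WG^2)\ge\sum_hw_hs_h^2\ge p\tr G-CHp$. Hence there is $B_0\in[1,n^C]$ such that $\St X\le-n/2$ whenever $\tr G\ge B_0$ and the bound on $Z$ holds.

For $M\ge1$, let $\zeta=1/(e^M-1)$ and
\begin{equation}\label{eq_weight}
\phi_M(u)=\zeta\big[\exp\{M\min(u_+,1)\}-1\big].
\end{equation}
Take $M=n/8$, $u=\log(\tr G/B_0)$, $\phi=\phi_M(u)$ and $V=\phi X$. Along $X$ we have $0\le u'\le2$. The condition $|g_i|\le Z^C$ holds because
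\[
\|\eta G\Lambda^\T\|_F\le\|\eta\Lambda^\T\|_F\tr G,\qquad \tr(\Theta^{-1}G^2)\le Z\tr G,\qquad \tr(WG^2)\le(Z+CHp)\tr G .
\]
When the bound on $Z$ holds, $\St V=\phi\,\St X+\phi'\le-n\phi/2+n(\phi+\zeta)/4$. Now \eqref{eq_stein} gives $E(\phi)\le e^{-cn}+n^C\Delta^{1/2}$. This bounds $\nu(\tr G\ge B)$ for $B=eB_0$.

For a general regular $V$, multiply it by a piecewise linear function of $\tr G$ that is one on $[0,B]$ and zero beyond $2B$. The product satisfies $|g_i|\le Z^C$, so \eqref{eq_stein} applies to it. The region $\tr G\ge B$ contributes at most $n^C\nu(\tr G\ge B)+e^{-cn}$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem_test}.]
After dividing $q$ by a constant, we may assume that $q|u'|\le1$ on $\{0<u<1\}$ and $q^2Q\ge20M^2$ on $\{u>0\}$, with $M=cp^{1/10}\ge1$. Let $\phi=\phi_M(u)$ as in \eqref{eq_weight}, and let $f=q\phi$. The field $V=f^2\rho X$, set to zero where $u\le0$, is regular. It satisfies
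\[
\St V=f^2(\rho'+\rho^2)+2ff'\rho\ge f^2Q-2(f')^2 .
\]
Since $|f'|\le\phi+M(\phi+\zeta)\le M(2\phi+\zeta)$, we obtain $\St V\ge4M^2(\phi^2-\zeta^2)$. Lemma~\ref{lem_stein} then gives $\nu(u\ge1)\le\zeta^2+e^{-cn}+n^C\Delta^{1/2}$.
\end{proof}

\begin{proof}[of Proposition~\ref{prop_geometry}.]
A field is specified by the derivatives of the columns that it moves.

\medskip\noindent\emph{Step 1: the activation rule.}
Given $z$, step 5 draws $v_l$ from a $\mbox{Beta}(1+k,\alpha+k')$ law with $0\le k,k'\le H$. By stochastic ordering, $\pr(v_l<x)\le(\alpha+H)x$ and $\pr(1-v_l<x)\le C(Hx)^\alpha$. Take $x=\exp(-p^{1/2}/H)$, and use $\pi_h\ge v_1$ and $1-\pi_h=\prod_{l\le h}(1-v_l)$. It follows that typically
\begin{equation}\label{eq_sticks}
|\log\{\pi_h/(1-\pi_h)\}|\le p^{1/2}\qquad(h<H).
\end{equation}
The prior densities of an inactive and an active column with squared length $s$ are
\[
f_0(s)=\Big(\frac{\beta p}{2\pi}\Big)^{p/2}e^{-\beta ps/2},\qquad
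f_1(s)=\frac{\mathit{\Gamma}(a_\theta+p/2)}{\pi^{p/2}\mathit{\Gamma}(a_\theta)}(1+s)^{-a_\theta-p/2},
\]
where $\mathit{\Gamma}(\cdot)$ is the gamma function. By Stirling's formula, under \eqref{eq_sticks} the log odds that step 4 makes column $h<H$ inactive are
\begin{equation}\label{eq_odds}
\log\frac{\pi_hf_0(s_h)}{(1-\pi_h)f_1(s_h)}=\frac p2\psi(s_h)+a_\theta\log(1+s_h)+O(p^{1/2}),
\end{equation}
uniformly in $s_h$. They are at most $-cp$ when $s_h>\bar s$. Hence typically every inactive column $h<H$ has $s_h\le\bar s$. This follows from Lemma~\ref{lem_entropy} for the iterates and from stationarity for $\Pi$, and it is vacuous for $\Pi^+$.

\medskip\noindent\emph{Step 2: the last column.}
For $h\ne k$, let $X_{hk}$ be the rotation $\lambda_h'=\lambda_k$, $\lambda_k'=-\lambda_h$, $\eta_h'=\eta_k$, $\eta_k'=-\eta_h$. It has zero divergence and fixes $\eta\Lambda^\T$, $\|\eta\|_F$ and $s_h+s_k$. Also $s_h'=2G_{hk}$ and $G_{hk}'=s_k-s_h$. If both columns are inactive, then $\St X_{hk}=0$.

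Let $h<H$ and $x=s_h+s_H$, and let $f(x)$ rise linearly from zero at $3\bar s$ to one at $4\bar s$, being constant elsewhere. Put $V=\{f(x)G_{hH}/x\}X_{hH}$ if column $h$ is inactive, and $V=0$ otherwise. In the first case $\St V=f(x)(s_H-s_h)/x$. This is always at least $-1$, and it is at least $f(x)/3$ if $s_h\le\bar s$. By Lemma~\ref{lem_stein},
\[
\nu(h\mbox{ inactive},\ s_h\le\bar s,\ s_H>4\bar s)\le3\nu(h\mbox{ inactive},\ s_h>\bar s)+e^{-cn}+n^C\Delta^{1/2}.
\]
With Step 1, this proves (i).

\medskip\noindent\emph{Step 3: rescaling a column.}
Take $\lambda_h'=\lambda_h$ and $\eta_h'=-\eta_h$. Then $\rho=p-n+\|\eta_h\|^2-w_hs_h$. With $J=m_h+\|\eta_h\|^2$, we have $|\rho'|\le2J$ and $|J'|\le2J$. Let $u=|\rho|/(\delta J)-1$ and $q=\delta$. Then $q|u'|\le6$ on $\{0<u<1\}$, and $q^2Q\ge\delta^2(\delta^2J^2/2-2J)\ge c\delta^4n^2$ on $\{u>0\}$. By Lemma~\ref{lem_test}, typically $|\rho|\le2\delta J$. This implies
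\begin{equation}\label{eq_balance}
\|\eta_h\|^2\le2m_h,\qquad \big|\|\eta_h\|^2-(m_h-p)\big|\le6\delta m_h .
\end{equation}
For an active column $m_h\le Cn$, and \eqref{eq_balance} becomes
\begin{equation}\label{eq_active}
\frac{\|\eta_h\|^2}{n}=1-\frac{p/n}{1+s_h}+O(\delta).
\end{equation}
The left side is non-negative, so $s_h\ge s_*-C\delta$. Part (ii) follows from this and \eqref{eq_active}. For a heavy active column, the right side of \eqref{eq_active} is at least $\varepsilon/(\Gamma+1)-C\delta$. For a heavy inactive column, $w_hs_h\ge4p$. In both cases
\begin{equation}\label{eq_heavy}
\|\eta_h\|^2\ge c\,m_h\qquad(h\mbox{ heavy}).
\end{equation}

\medskip\noindent\emph{Step 4: rotating two columns.}
Let $h\ne k$. We work on the event that at least one of the two columns is active, and put $u=0$ elsewhere. Let $\mu$ be the smaller eigenvalue of their $2\times2$ Gram matrix. Put $x_h=s_h-\mu$ and $x_k=s_k-\mu$, so that $G_{hk}^2=x_hx_k$. Define
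\[
X=X_{hk}/(2G_{hk}),\qquad q_0=1+\min(s_h,s_k),\qquad q=\delta^2q_0,\qquad u=\min(x_h,x_k)/q-1 .
\]
On $\{u>0\}$ we have $|G_{hk}|\ge\delta^2$, so the regularity bounds hold. Along $X$, $\mu'=0$, $s_h'=1$ and $s_k'=-1$. Hence $|q'|\le1$ and $q|u'|\le2$.

The divergence of $X$ is $j=(1/x_k-1/x_h)/2$, and $j'=(x_h^{-2}+x_k^{-2})/2\ge2j^2$. Since $\rho=L'+j$,
\[
Q\ge L''+2j^2+(L'+j)^2/2\ge L''+\tfrac25(L')^2 .
\]
Here $L'=(w_k-w_h)/2$, and $L''$ is the sum of $(p/2+a_\theta)/(1+s_l)^2$ over the active $l\in\{h,k\}$. If the shorter column is active, then $q_0^2L''\ge p/2$. Otherwise the shorter column is inactive and the longer one, of squared length $s$, is active. In that case $L''\ge\beta^2p/32$ if $1+s\le4/\beta$, and $|L'|\ge\beta p/4$ if $1+s>4/\beta$. Thus $q^2Q\ge c\delta^4p=cp^{1/5}$ in all cases. By Lemma~\ref{lem_test}, typically $\min(x_h,x_k)\le2q$, and so
\begin{equation}\label{eq_orth}
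G_{hk}^2\le2\delta^2(1+s_h)(1+s_k)\qquad(h\mbox{ or }k\mbox{ active}).
\end{equation}

\medskip\noindent\emph{Step 5: shearing two columns.}
For any ordered pair $h\ne k$, take $\lambda_h'=\lambda_k$ and $\eta_k'=-\eta_h$. This field has zero divergence and fixes $\eta\Lambda^\T$, so $\rho=\eta_h^\T\eta_k-w_hG_{hk}$. We have $w_h'=-2w_hG_{hk}/(1+s_h)$ if $h$ is active, and $w_h'=0$ otherwise. Let $J=n+\|\eta_h\|^2+w_hs_k$. Using $G_{hk}^2\le s_hs_k$,
\[
|\rho'|=\big|\|\eta_h\|^2+w_hs_k+w_h'G_{hk}\big|\le J,\qquad |J'|=|w_h'|s_k\le2J^{3/2}p^{-1/2}.
\]
Let $u=|\rho|/\{\delta(nJ)^{1/2}\}-1$ and $q=\delta(p/J)^{1/2}$. Then $|q'|\le\delta$, and $q|u'|\le(p/n)^{1/2}+2\delta$ on $\{0<u<1\}$. On $\{u>0\}$, $q^2Q\ge\delta^2p(\delta^2n/2-1)\ge cp^{1/5}$. By Lemma~\ref{lem_test}, typically $|\rho|\le2\delta(nJ)^{1/2}$ for all ordered pairs.

Now take a pair containing an active column, ordered so that $w_h\le w_k$. By \eqref{eq_balance}, $nJ\le Cn(m_h+m_k)\le Cm_hm_k$. By \eqref{eq_orth}, $w_h^2G_{hk}^2\le2\delta^2w_h(1+s_h)w_k(1+s_k)\le C\delta^2m_hm_k$. Therefore
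\begin{equation}\label{eq_orth2}
|\eta_h^\T\eta_k|\le C\delta(m_hm_k)^{1/2}\qquad(h\mbox{ or }k\mbox{ active}).
\end{equation}
By (i), a heavy inactive column is the only inactive column. Hence \eqref{eq_orth} and \eqref{eq_orth2} hold for every pair containing a heavy column. As heavy columns have $s_h\ge\varepsilon$, \eqref{eq_orth} gives the second claim of (iii).

\medskip\noindent\emph{Step 6: counting heavy columns.}
Let
\[
\gamma_h=Y^\T\eta_h-\sum\nolimits_k(\eta_h^\T\eta_k)\lambda_k-\Sigma\lambda_h/\theta_h .
\]
This is $\Sigma$ times the score for $\lambda_h$ in the Gaussian law of step 1. Under $\nu^\Lambda$, given $(\eta,\Sigma,\theta)$, its entries are therefore independent $N(0,\sigma_j^2\|\eta_h\|^2+\sigma_j^4/\theta_h)$. With probability at least $1-e^{-cp}$, $\|\gamma_h\|^2$ is at most $2p$ times the largest of these variances. Under $\nu^\theta$, $1/\theta_h\le2w_h$ with probability at least $1-e^{-cp}$. By Lemma~\ref{lem_entropy} both events are typical. With Lemma~\ref{lem_moment} and \eqref{eq_balance}, they give
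\[
\|\gamma_h\|+\|\Sigma\lambda_h\|/\theta_h\le C(\tau nm_h)^{1/2}.
\]

Let $P$ project onto the orthogonal complement of the $r$ leading right singular vectors of $Y$. Then $\|PY^\T\eta_h\|\le(2\tau nm_h)^{1/2}$. Put $\omega_h=(m_h/n)^{1/2}\|P\lambda_h\|$. Apply $P$ to the definition of $\gamma_h$, isolate the term $k=h$, and use \eqref{eq_heavy} and \eqref{eq_orth2}. This yields
\[
\omega_h\le C\delta\sum\nolimits_{k\ne h}\omega_k+C\tau^{1/2}\qquad(h\mbox{ heavy}).
\]
A column that is not heavy has $s_k\le4\bar s$, and hence $\omega_k\le C$. Since $C\delta H\le1/2$, maximizing over heavy columns gives $\|P\lambda_h\|\le\omega_h\le C(\delta H+\tau^{1/2})$ for each of them.

Suppose that $r+1$ columns are heavy, and let $\hat\Lambda$ be the matrix formed by normalizing them to unit length. Its Gram matrix has smallest eigenvalue at least $1-C\delta H\ge1/2$. As $I_p-P$ has rank $r$, some unit vector $x$ satisfies $\hat\Lambda x=P\hat\Lambda x$. Using $r+1\le H$,
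\[
\tfrac12\le\|P\hat\Lambda\|_F^2\le C(r+1)(\delta^2H^2+\tau)\le C(p^{-1/40}+1/A).
\]
This is false for large $A$, which proves (iii).

\medskip\noindent\emph{Step 7: no factor is missed.}
We use the idea, familiar from \citet{burer2005}, that a spare column turns an underfitted factorization into a saddle point. By \eqref{eq_balance}, typically every column with $s_h\le4\bar s$ has $\|\eta_h\|^2\le C_1n$, for a constant $C_1$.

The matrix $U_h=U+\eta_h\lambda_h^\T$ does not depend on $(\lambda_h,\eta_h)$. Let $a$ and $b$ be its leading left and right unit singular vectors, chosen measurably. Work on the event that $\varsigma\le\sigma_j^2\le\bar\sigma^2$ for all $j$ and $\|U_h\|^2\ge C_2n\bar\sigma^2/\varsigma$, and put $u=0$ elsewhere. Define
\[
\eta_h'=n^{1/2}a,\qquad \lambda_h'=\Sigma b/(\bar\sigma^2\varsigma)^{1/2},\qquad q=\varsigma^{1/2},\qquad u=1+\min(4\bar s-s_h,\ C_1-\|\eta_h\|^2/n).
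\]
This field is constant in the columns that it moves, so $\rho=L'$. Both $\|\lambda_h'\|^2$ and $\|\Sigma^{-1/2}\lambda_h'\|^2$ are at most $1/\varsigma$. Hence $q|u'|\le C$ on $\{u>0\}$.

Apart from the log prior of $\lambda_h$, the terms of $L$ involving column $h$ are $\eta_h^\T U_h\Sigma^{-1}\lambda_h-\|\eta_h\|^2(1+\lambda_h^\T\Sigma^{-1}\lambda_h)/2$. The log prior is convex in $s_h$, with derivative $-w_h/2$. On $\{u>0\}$ we therefore have
\begin{align*}
Q\ge L''&\ge\frac{2n^{1/2}\|U_h\|}{(\bar\sigma^2\varsigma)^{1/2}}-n(1+\lambda_h^\T\Sigma^{-1}\lambda_h)-4|\eta_h^\T\eta_h'|\,|\lambda_h^\T\Sigma^{-1}\lambda_h'|-\frac{\|\eta_h\|^2+w_h}{\varsigma}\\
&\ge(2C_2^{1/2}-C)\,n/\varsigma,
\end{align*}
where $C$ does not depend on $C_2$. For a large constant $C_2$ this gives $q^2Q\ge n$. By Lemmas~\ref{lem_test} and~\ref{lem_moment}, typically every column with $s_h\le4\bar s$ has $\|U_h\|^2<C_2n\bar\sigma^2/\varsigma$. Such a column also has $\|\eta_h\lambda_h^\T\|^2\le Cn$, and $\bar\sigma^2/\varsigma=20(1+nd/b_\sigma)$. This proves (iv).

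Finally, suppose that fewer than $\min(r,H)$ columns have $s_h>4\bar s$. Then (iv) applies. Moreover, $\eta\Lambda^\T$ is a matrix of rank less than $r$ plus $(H-r)_++1$ terms of norm at most $Cn^{1/2}$. By Weyl's inequality, \eqref{eq_gap} and \eqref{eq_extra},
\[
\ell_r\le C\{1+nd/b_\sigma+(H-r)_+^2\}\le C\ell_r/A .
\]
This is false for large $A$, which proves (v).
\end{proof}

\begin{proof}[of Theorem~\ref{thm_fixed}.]
Let $t\ge C\log R$. If $|s_h-s_*|<\varepsilon$, then $\psi(s_h)\ge1/(2\Gamma)$, so the log odds \eqref{eq_odds} are at least $cp$. By Lemma~\ref{lem_entropy}, typically no such column is active. By Proposition~\ref{prop_geometry}(ii), every active column is then heavy, and (iii) gives $H^*\le r$ and (c).

Suppose that $H^*<\min(r,H-1)$. Then some column $h<H$ is inactive, so by (i) only active columns can have squared length above $4\bar s$. Under \eqref{eq_extra} this contradicts (v), which proves (b). If $H>r$, some column is not heavy, and (iv) gives (d).

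Typically $Z\le n^C$ and $\tr G\le B$. Under $\nu^\theta$, each active column has $\theta_h\le1+s_h$ with probability at least $1-e^{-cp}$. Hence typically the size is at most $n^C$.

Lemma~\ref{lem_entropy} transfers these events to the end of cycle $t$. Take $e_t=n^C\Delta_t^{1/2}$ for $t\ge C\log R$, and $e_t=1$ for smaller $t$. Then $\sum_te_t^2\le R^C$, and the last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_adapt}.]
Call an adaptation successful if two conditions hold. First, the state just before it has $H^*\le r$, with $H^*=\min(r,H-1)$ when $H\le r+2$. Second, the state just after it has size at most $n^C$. A successful adaptation maps $H\le r+1$ to $H+1$, maps $r+2$ to $r+1$, and maps any larger $H$ into $\{1,\ldots,r+1\}$. While all adaptations are successful, the truncation therefore stays at most $p^{1/8}$, and it lies in $\{r+1,r+2\}$ after the $(r+1)$th adaptation.

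Divide the run into epochs separated by adaptations. Condition on the past at the start of an epoch, and suppose that all earlier adaptations were successful. During the epoch the chain agrees with a sampler at fixed truncation started at size at most $R^C$, so Theorem~\ref{thm_fixed} applies. The length of the epoch is independent of that sampler, and equals $k$ with some probability $q_k\le1/T_0$. Since $\sum_kq_k^2\le1/T_0$, we have $\sum_kq_ke_k\le R^CT_0^{-1/2}$. The appended column has variance $1/(\beta p)$, and its factors have norm at most $2n^{1/2}$ with probability at least $1-e^{-cn}$. Hence the epoch ends in an unsuccessful adaptation with probability at most $\varrho+R^CT_0^{-1/2}$. In that event we count all $T$ cycles as errors.

If the truncation in the epoch is $r+1$ or $r+2$, Theorem~\ref{thm_fixed} also bounds the expected number of its first $T$ cycles with $H^*\ne r$ by $T(\varrho+R^CT^{-1/2})$. The expected number of epochs begun by time $T$ is at most $1+\sum_{t\le T}\varpi_t$. Summing over epochs proves \eqref{eq_adapt}.

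For the stated schedule take $T_0=T/p$. Then $1/(eT_0)\le\varpi_t\le1/T_0$ for $t\le T$. Thus $\sum_{t\le T}\varpi_t\le p$, and the expected number of cycles $t\le T$ up to the $(r+1)$th adaptation is at most $e(r+1)T/p$. When $T$ exceeds a large enough power of $R$, \eqref{eq_adapt} is at most $CT/p$. This proves \eqref{eq_final}.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_sharp}.]
For (a), apply Proposition~\ref{prop_geometry} to $\Pi^+$. By (v), at least $r$ columns have $s_h>4\bar s$. They are heavy, so by (iii) there are no other heavy columns. By (ii), every column $h<H$ therefore has $s_h>4\bar s$ or $|s_h-s_*|<\varepsilon$. Since $\Psi\le-1/\Gamma$, the log odds \eqref{eq_odds} are at most $-cp$ in both cases. Thus step 4, applied to a draw from $\Pi^+$, leaves the set $\{H^*=H-1\}$ with probability at most $\varrho$.

Start the sampler from $\Pi^+$, and stop it when it leaves this set. Each step preserves $\Pi$, and $\Pi^+$ is a constant multiple of the restriction of $\Pi$ to the set. By induction, the sub-probability law of the surviving chain is at most $\Pi^+$ after every step. The probability of leaving within $T$ cycles is therefore at most $T\varrho$. As in the proof of Theorem~\ref{thm_fixed}, the states of size at most $n^C$ have $\Pi^+$-probability at least $1/2$. From one of them, the probability of leaving is at most $2T\varrho$. Taking $T=\lfloor\varrho^{-1/2}\rfloor$ and decreasing $c$ proves (a).

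For (b), take $\nu=\Pi$. If $p\le n$, then $\Psi\ge1/\Gamma$ and the proof of Theorem~\ref{thm_fixed} applies. Let $p>n$. Parts (i) and (v) of Proposition~\ref{prop_geometry} give $H^*\ge r$ as before. By (ii) and (iii), it suffices to show that $\Pi(\mathcal E_h)\le e^{-cn}$ for $h<H$. Here $\mathcal E_h$ is the event that column $h$ is active, $|s_h-s_*|<\varepsilon$, $\|\eta_h\|^2\le2\varepsilon n$, and \eqref{eq_sticks} holds.

Consider the marginal posterior of $(\Lambda,\eta,\Sigma,v)$ and the set of active columns. Map $(\lambda_h,\eta_h)$ to $(\kappa^{-1/2}\lambda_h,\kappa^{1/2}\eta_h)$, and make column $h$ inactive. This map is injective on $\mathcal E_h$ and preserves the likelihood. By \eqref{eq_odds}, the logarithm of the density ratio times the Jacobian is
\[
\frac p2\{\psi(s_h)+\beta s_h(1-1/\kappa)\}-\frac{\kappa-1}{2}\|\eta_h\|^2-\frac{p-n}{2}\log\kappa+O(p^{1/2}).
\]
At $s_h=s_*$ the expression in braces equals $\log\kappa+n/p$. On $\mathcal E_h$ the display is thus at least $n(1+\log\kappa)/2-C_3\varepsilon n-Cp^{1/2}$, where $C_3$ depends only on $\Gamma$. We may suppose that $\varepsilon\le1/(4\Gamma C_3)$, and then this is at least $cn$. The image of $\mathcal E_h$ has probability at most one, so $\Pi(\mathcal E_h)\le e^{-cn}$.
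\end{proof}

\begin{proof}[of Corollary~\ref{cor_approx}.]
By Weyl's inequality, $\ell_{r+1}\le\Gamma$ and $\ell_r\ge n/(2\Gamma^2)$ with probability tending to one. For large $n$, condition \eqref{eq_gap} then holds with $b_\theta=3Ar\Gamma$ and $b_\sigma=4A\Gamma^3b_\theta$. Since $\kappa=1$, we have $\Psi=\min(1,n/p)\ge1/\Gamma$. Apply \eqref{eq_final} conditionally on $Y$.
\end{proof}

\end{document}
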